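# The Undamped Gauss–Newton Method for Convex Composite Optimization at Nonregular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h$ be a finite convex function and let $F$ have a locally Lipschitz derivative. Burke and Ferris proved that the Gauss–Newton method for minimizing $h\circ F$ converges quadratically near a regular point of the inclusion $F(x)\in C$, when $C$ is a set of weak sharp minima for $h$. We prove the same conclusion for the same algorithm under strictly weaker hypotheses, which simultaneously allow nonisolated solutions, inconsistent linearizations and an optimal value above $\min h$. Regularity is replaced by a relative interior and constant rank condition, and sharpness is required only on an affine subspace. In the nonregular case $h$ must also have a cylindrical structure. For polyhedral $h$, one constant rank condition at a stationary point suffices. For every finite convex $h$, we also characterize the stationary points at which quadratic convergence and a linear error bound hold uniformly under small translations of $F$. An example shows that weak sharpness of $h\circ F$ alone does not give convergence.

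## 1 Introduction

The Gauss–Newton method treats a system $F(x)=0$ by repeatedly minimizing the norm of its linearization. Its advantage over Newton's method is that the linearized system need not have a solution. The construction carries over to the convex composite problem

$$\min_x f(x):=h(F(x)), \tag{$\mathcal P$}$$

where $h\colon\mathbb R^m\to\mathbb R$ is convex and $F\colon\mathbb R^n\to\mathbb R^m$ is of class $C^1$. Each step minimizes $h$ over the linearization of $F$ and has nearly least norm among the minimizers.

The basic local result for nonisolated solutions is due to Burke and Ferris [6, Theorem 4.2]. They assume that $C:=\arg\min h$ is a set of weak sharp minima, that is, $h\ge\min h+\alpha\operatorname{dist}(\cdot\mid C)$ for some $\alpha>0$. They also assume that $\bar x$ is a *regular point*:

$$F(\bar x)\in C,\qquad \ker F'(\bar x)^T\cap N_C(F(\bar x))=\{0\}. \tag{1}$$

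If $F'$ is Lipschitz near $\bar x$, the method then converges quadratically from every nearby starting point.

Li and Wang [17] removed the sharpness assumption. Li and Ng [15, 16] relaxed (1) to quasi-regularity and to a weak Robinson condition, and obtained semilocal results; see also [11]. This line of work requires the linearized inclusion $F(x)+F'(x)d\in C$ to be solvable. Inconsistent linearizations are covered in two classical situations. One is that of a strongly unique, hence isolated, minimizer [14, 22]. The other is that of Euclidean least squares with zero residual and a Jacobian of constant rank [5, 9].

More is known if the algorithm is changed. With a damping term in the subproblem, an error bound or weak sharpness of $f$ gives quadratic convergence [10, 13, 18, 23]. For equations, one may instead truncate the singular values of the Jacobian [24]. These results do not transfer to the undamped method, as Example 2.1 shows.

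In this paper the algorithm of [6] is left unchanged, and $F'$ is assumed to be locally Lipschitz. Our main result, Theorem 4.2, establishes quadratic convergence at *relatively regular* points. It contains the theorem of Burke and Ferris and the local conclusions in both classical situations. It also applies to problems that are not quasi-regular and belong to neither situation. For polyhedral $h$, it requires only that the point be stationary and that the gradients of the pieces carrying a positive multiplier have constant rank. Relative regularity is not necessary for an individual problem, and it neither implies nor follows from quasi-regularity.

An exact answer is possible if one asks for stability under perturbation. Theorem 5.1 shows that quadratic convergence, together with a linear error bound, holds uniformly for all small translates $F+p$ if and only if a certain slope takes no small positive values. For polyhedral $h$ this yields a dichotomy. Either convergence is uniformly quadratic, or there are arbitrarily small translates for which the step does not even tend to zero at a stationary point.

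Section 2 recalls the algorithm. Relative regularity is developed in Section 3, and quadratic convergence is proved in Section 4. Section 5 contains the characterization, and Section 6 treats the line-search version of the method.

Norms are Euclidean unless stated otherwise, and $\mathbb B$ is the closed unit ball. We write $\operatorname{ri}$, $\operatorname{aff}$, $N_C$ and $\partial$ for the relative interior, affine hull, normal cone and subdifferential. The pseudoinverse of a linear map $B$ is $B^\dagger$. Throughout, $\bar x$ is a point near which $F'$ is Lipschitz with constant $L$, and

$$\bar y:=F(\bar x),\qquad A:=F'(\bar x),\qquad \bar f:=f(\bar x).$$

Finally, $M$ is a Lipschitz constant for $h$ on a fixed open ball about $\bar y$.

## 2 The Basic Algorithm

Define

$$m_x(d):=h(F(x)+F'(x)d),\qquad D_\Delta(x):=\arg\min\{m_x(d)\mid\|d\|\le\Delta\}.$$

**Algorithm 1** [6]**:** Fix $\eta\ge1$, $\Delta\in(0,+\infty]$ and $x^0$. For $k=0,1,\dots$:

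(1) Select $d^k\in D_\Delta(x^k)$ with $\|d^k\|\le\eta\operatorname{dist}(0\mid D_\Delta(x^k))$.

(2) Put $x^{k+1}:=x^k+d^k$.

If some $d^k$ vanishes, the sequence is constant from then on. Using another norm in the algorithm changes only the constants in our theorems.

A point $x$ is *stationary* if $d=0$ minimizes $m_x$, or equivalently if $0\in F'(x)^T\partial h(F(x))$. Local minimizers are stationary. For $x$ near $\bar x$ and small $d$, Taylor's theorem gives

$$|f(x+d)-m_x(d)|\le c_0\|d\|^2,\qquad c_0:=LM/2. \tag{2}$$

Let $X$ be a closed set containing $\bar x$ on which $f=\bar f$, and write $\delta(x):=\operatorname{dist}(x\mid X)$. Our analysis rests on two properties, required for all $x$ near $\bar x$ with constants $\gamma,\beta>0$:

$$f(x)\ge\bar f+\gamma\,\delta(x), \tag{3}$$

$$m_x\text{ has a minimizer }d\text{ over }\mathbb R^n\text{ with }\|d\|\le\beta\,\delta(x). \tag{4}$$

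Property (3) is local weak sharpness of $f$. It follows from the hypotheses of Burke and Ferris [6, Proposition 3.4], and for $X=\{\bar x\}$ it is Womersley's hypothesis. One might therefore expect (3) to be the common generalization of the two theorems. It is not.

**Example 2.1** Let $h$ be any norm on $\mathbb R^2$, and set

$$u(x):=x_1-x_2^2,\qquad F(x):=\big(u(x),\,u(x)^2e^{x_2}\big).$$

Here $X=u^{-1}(0)$, and (3) holds globally because $\delta(x)\le|u(x)|$. If $u(x)\ne0$, then $F'(x)$ is invertible. The only minimizer of $m_x$ is then the Newton step, which is determined by $\langle\nabla u(x),d\rangle=-u(x)$ and $d_2=1$. It gives $u(x+d)=-1$.

Thus for $\Delta=+\infty$ the iterates diverge from every $x^0\notin X$. For finite $\Delta$, every step from a point outside $X$ has length at least $\min\{1,\Delta\}$.

## 3 Relative Regularity

We replace $C$ by a closed convex set $E$ containing $\bar y$, which need not consist of minimizers of $h$. Let $T$ be the subspace parallel to $\operatorname{aff}E$, and let $Q$ be the orthogonal projector onto $T^\perp$. The depth of $y\in E$ is

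$$\varrho(y):=\max\{t\in[0,1]\mid y+(t\mathbb B\cap T)\subset E\}.$$

We call $h$ *cylindrical along* $E$ if there is an $\epsilon>0$ such that

$$h(y+w)\le h(y+w+l)\quad\text{whenever } y\in E,\ \|w\|\le\epsilon\varrho(y),\ l\in T. \tag{5}$$

**Definition 3.1** *The point $\bar x$ is* relatively regular *for $\mathcal P$, with respect to $E$, if the following hold.*

*(R1) There is a $\bar d$ with $\bar y+A\bar d\in\operatorname{ri}E$, and $QF'(x)$ has constant rank near $\bar x$.*

*(R2) $h=\bar f$ on $E$, and for some $\alpha>0$,*

$$h(y)\ge\bar f+\alpha\operatorname{dist}(y\mid E)\quad\text{for all }y\in\bar y+\operatorname{im}A+T.$$

*(R3) Either $\operatorname{im}QA=T^\perp$, or $h$ is cylindrical along $E$.*

For polyhedral $h$ we use the following notation. Write $h=\max_i\ell_i$, with finitely many affine functions $\ell_i(y)=\langle a_i,y\rangle+b_i$, and let $I:=\{i\mid\ell_i(\bar y)=\bar f\}$. Let $J$ be the set of those $j\in I$ such that $\lambda_j>0$ for some $\lambda\in\mathbb R^I_+$ with $\sum_i\lambda_iA^Ta_i=0$.

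**Lemma 3.2** *The point $\bar x$ is relatively regular in each of the following cases.*

*(i) $C$ is a set of weak sharp minima for $h$, and (1) holds.*

*(ii) $F'$ has constant rank near $\bar x$, and $h(\bar y+Ad)\ge\bar f+\alpha\|Ad\|$ for all $d$ and some $\alpha>0$.*

*(iii) $h$ is the distance, in any norm, to a closed convex set $C$ containing $\bar y$, and (R1) holds with $E=C$.*

*(iv) $h$ is polyhedral, $\bar x$ is stationary, and*

$$\{F'(x)^Ta_i\mid i\in J\}\ \text{ has constant rank near }\bar x. \tag{6}$$

**Proof** (i) Take $E=C$. By [6, Lemma 3.2], condition (1) implies that every vector of $\mathbb R^m$ has the form $Ad+\lambda(y-\bar y)$ with $\lambda>0$ and $y\in\operatorname{ri}C$. The representation of the zero vector provides $\bar d$. Applying $Q$ gives $\operatorname{im}QA=T^\perp$, so the rank of $QF'(x)$ is maximal, and hence constant, near $\bar x$. Condition (R2) is the weak sharpness of $h$.

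(ii) Take $E=\{\bar y\}$ and $\bar d=0$. Then $T=\{0\}$, and (5) is trivial.

(iii) Condition (R2) follows from the equivalence of norms. Let $|\cdot|$ be the norm defining $h$, let $y\in C$, and let $y'$ be a point of $\operatorname{aff}C$ nearest to $y+w$ in that norm. Then $|y'-y|\le2|w|$. So $y'\in C$ when $\|w\|\le\epsilon\varrho(y)$ and $\epsilon$ is small. In that case $h(y+w)$ is the distance from $y+w$ to $\operatorname{aff}C$. The distance to $\operatorname{aff}C$ is invariant under translations in $T$ and is bounded above by $h$, which gives (5).

(iv) Stationarity implies $J\ne\emptyset$. By averaging multipliers, we find $\lambda_i>0$, $i\in J$, with $\sum_J\lambda_i=1$ and $\sum_J\lambda_iA^Ta_i=0$. Set

$$E:=\{y\mid\ell_i(y)=\bar f\ (i\in J),\ \ \ell_i(y)\le\bar f\ (i\notin J)\}.$$

Tucker's theorem of the alternative [21] gives a $\bar d$ with $\langle a_i,A\bar d\rangle=0$ for $i\in J$ and $\langle a_i,A\bar d\rangle<0$ for $i\in I\setminus J$. After $\bar d$ is scaled down, all the inequalities defining $E$ are strict at $\bar y+A\bar d$. Hence this point lies in $\operatorname{ri}E$, and $T^\perp=\operatorname{span}\{a_i\mid i\in J\}$. Thus (6) gives (R1).

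Let $y\in\bar y+\operatorname{im}A+T$ and $\sigma:=h(y)-\bar f$. Since $\sum_J\lambda_i(\ell_i(y)-\bar f)=0$, we have $\sigma\ge0$ and $\ell_i(y)-\bar f\ge-\sigma/\lambda_i$ for $i\in J$. Also $\ell_i(y)-\bar f\le\sigma$ for every $i$. By Hoffman's theorem [12], the distance to $E$ is at most a fixed multiple of the largest constraint violation. This proves (R2).

Finally, let $y\in E$ and $i\notin J$. If $a_i\notin T^\perp$, then $\bar f-\ell_i(y)\ge\|a_i-Qa_i\|\varrho(y)$. If $a_i\in T^\perp$, then $\bar f-\ell_i$ is a positive constant on $E$. In both cases the slack is at least a fixed positive multiple of $\varrho(y)$. For small $\epsilon$ and $\|w\|\le\epsilon\varrho(y)$, the maximum defining $h(y+w)$ is therefore attained in $J$. So $h$ has a subgradient in $T^\perp$ at $y+w$, and (5) follows. □

**Remarks:**

1. A strongly unique minimizer satisfies $h(\bar y+Ad)\ge\bar f+\alpha\|d\|$. Then $A$ is injective, and case (ii) applies. Case (ii) also covers zero-residual problems of constant rank in any norm. Davis and Jiang [8] use closely related hypotheses to obtain linear convergence of a subgradient method.

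2. For $h(y)=\max\{0,y_1,\dots,y_m\}$ and $F(\bar x)\le0$, condition (6) is the *constant rank of the subspace component* condition of Andreani, Haeser, Schuverdt and Silva [2], who showed that it yields an error bound. A facial version for conic constraints appears in [1]. Condition (R1) is modeled on these ideas.

3. Consider
$$h(y)=\max\{0,y_1,\dots,y_4\},\qquad F(x)=(x_1,\ -x_1-x_1^2,\ x_2,\ x_2+x_3^2),\qquad\bar x=0.$$
The pieces in $J$ are $0$, $y_1$ and $y_2$, and (6) holds with rank one. The solutions near $\bar x$ form the set $\{x_1=0,\ x_2\le-x_3^2\}$, and $F'$ does not have constant rank. Every $y=F(x)+F'(x)d$ satisfies $y_2=x_1^2-(1+2x_1)y_1$. The linearized inclusion is therefore inconsistent for small $x_1\ne0$, and quasi-regularity fails.

4. In the other direction, let $h$ be a norm and $F(x)=(x_1,x_1x_2)$. The origin is quasi-regular, since $d=(-x_1,0)$ solves the linearized equation. It is not relatively regular, since $E$ must be $\{0\}$ and the rank of $F'$ varies.

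We need some standard consequences of constant rank. A proof is included in the Appendix.

**Lemma 3.3** *Let $\Phi$ be a $C^1$ map between Euclidean spaces such that $\Phi(\bar x)=0$ and $\Phi'$ has constant rank near $\bar x$. Then $\Phi'(x)^\dagger$ is continuous near $\bar x$, and $\operatorname{dist}(x\mid\Phi^{-1}(0))=O(\|\Phi(x)\|)$ there. Moreover, for each $\theta>0$, the cone*

$$K_\theta:=\{z\mid\operatorname{dist}(z\mid\operatorname{im}\Phi'(\bar x))\le\theta\|z\|\}$$

*contains $\Phi(x)$ and $\operatorname{im}\Phi'(x)$ for all $x$ sufficiently near $\bar x$.*

The next proposition is the main technical result. Its first step is a Robinson-type error bound [20] on the zero set of $Q(F-\bar y)$. Its last step constructs a short exact minimizer of the subproblem, although the linearization may miss $E$.

**Proposition 3.4** *If $\bar x$ is relatively regular with respect to $E$, then (3) and (4) hold with $X=F^{-1}(E)$.*

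**Proof** Put $\Phi:=Q(F-\bar y)$, regarded as a map into $T^\perp$. Let $y^\circ:=\bar y+A\bar d$ and $\varrho^\circ:=\varrho(y^\circ)>0$. Then $\Phi'(\bar x)\bar d=0$, and convexity gives

$$\varrho((1-t)e+ty^\circ)\ge t\varrho^\circ\quad\text{for }e\in E,\ t\in[0,1]. \tag{7}$$

Below, $K\ge1$ is a constant to be chosen. The $O$-terms are independent of $K$, and the $o$-terms refer to $x\to\bar x$ with $K$ fixed.

*Step 1: $\delta(x)=O(s)$, where $s:=\operatorname{dist}(F(x)\mid E)$.* Assume $s>0$. Let $e$ be the projection of $F(x)$ onto $E$, and put $t:=Ks$. We have $\|\Phi(x)\|=\|Q(F(x)-e)\|\le s$, so $\|\Phi(x+t\bar d)\|\le s+o(t)$. By Lemma 3.3, $\Phi$ has a zero $x'=x+t\bar d+O(s)+o(t)$. Hence

$$F(x')=e+tA\bar d+O(s)+o(t)=(1-t)e+ty^\circ+tw,$$

where $w=e-\bar y+O(1/K)+o(1)$. Fix $K$ so large that $\|w\|\le\varrho^\circ$ for $x$ near $\bar x$. Since $\Phi(x')=0$, we have $w\in T$. Now (7) gives $F(x')\in E$, and $\|x'-x\|$ is at most a fixed multiple of $s$.

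*Step 2: proof of (3).* Let $y'$ be the projection of $F(x)$ onto $\bar y+\operatorname{im}A+T$. Given $\theta>0$, Lemma 3.3 shows that, for $x$ near $\bar x$,

$$\|F(x)-y'\|=\operatorname{dist}(\Phi(x)\mid\operatorname{im}QA)\le\theta\|\Phi(x)\|\le\theta s.$$

By (R2),

$$f(x)\ge h(y')-M\theta s\ge\bar f+\alpha(1-\theta)s-M\theta s.$$

For small $\theta$ the right side is at least $\bar f+\alpha s/2$. With Step 1, this proves (3).

*Step 3: a reduced subproblem.* For $z\in T^\perp$ define

$$g(z):=\inf_{l\in T}h(\bar y+z+l)-\bar f.$$

By (R2), $g(0)=0$ and $g(z)\ge\alpha\|z\|$ on $\operatorname{im}QA$. The function $g$ is convex, nowhere $+\infty$ and finite at $0$, so it is finite everywhere. Let $M'$ be a Lipschitz constant for $g$ near $0$. As in Step 2, if $\theta$ is small, then $g(z)\ge\frac\alpha2\|z\|$ for all small $z\in K_\theta$. By the definition of $g$,

$$m_x(d)\ge\bar f+g(\Phi(x)+\Phi'(x)d)\quad\text{for all }d. \tag{8}$$

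If $\delta:=\delta(x)=0$, then $x$ is a local minimizer by (3), and (4) holds with $d=0$. Suppose that $\delta>0$. Let $\hat x\in X$ be nearest to $x$, and put $\hat d:=\hat x-x$. Then

$$F(x)+F'(x)\hat d=F(\hat x)+O(\delta^2),\qquad z_0:=\Phi(x)+\Phi'(x)\hat d=O(\delta^2).$$

Let $z\in\operatorname{im}\Phi'(x)\subset K_\theta$ lie in a fixed small ball about $0$ and satisfy $\|z\|>4M'\|z_0\|/\alpha$. Then

$$g(z_0+z)\ge\tfrac\alpha2\|z\|-M'\|z_0\|>M'\|z_0\|\ge g(z_0).$$

By convexity, $g(z_0+\cdot)$ therefore has a global minimizer $z_1$ on $\operatorname{im}\Phi'(x)$, and $z_1=O(\delta^2)$. By (8), $m_x\ge\bar f+g(z_0+z_1)$ everywhere.

*Step 4: this lower bound is attained by a short step.* Put $t:=K\delta^2$, with a new constant $K$, and set

$$\bar d(x):=\bar d-\Phi'(x)^\dagger\Phi'(x)\bar d,\qquad d:=\hat d+\Phi'(x)^\dagger z_1+t\,\bar d(x).$$

Then $\Phi'(x)\bar d(x)=0$, and $\bar d(x)\to\bar d$ as $x\to\bar x$. Thus $y:=F(x)+F'(x)d$ satisfies

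$$Q(y-\bar y)=z_0+z_1,\qquad y=(1-t)F(\hat x)+ty^\circ+tw,\qquad w=O(1/K)+o(1).$$

If $h$ is cylindrical along $E$, fix $K$ so that $\|w\|\le\epsilon\varrho^\circ$ for $x$ near $\bar x$. By (5) and (7), $y$ minimizes $h$ on $y+T$. That is, $h(y)=\bar f+g(z_0+z_1)$.

If instead $\operatorname{im}QA=T^\perp$, then $g\ge\alpha\|\cdot\|$ on $T^\perp=\operatorname{im}\Phi'(x)$. Hence $z_1=-z_0$ and $w\in T$. Fix $K$ so that $\|w\|\le\varrho^\circ$. By (7), $y\in E$, and again $h(y)=\bar f+g(z_0+z_1)$.

In either case $d$ minimizes $m_x$ over $\mathbb R^n$, and $\|d-\hat d\|$ is at most a fixed multiple of $\delta^2$. This proves (4). □

## 4 Quadratic Convergence

We prove convergence to a point $x^*$ in the following form:

$$\|x^{k+1}-x^*\|\le c\|x^k-x^*\|^2,\qquad\|x^k-x^*\|\le c\,[f(x^k)-f(x^*)],\qquad k=0,1,\dots \tag{9}$$

Since $f$ is locally Lipschitz, these estimates also give Q-quadratic convergence of the values $f(x^k)$.

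**Lemma 4.1** *Suppose that (3) and (4) hold, and let $\mathcal N$ be a neighborhood of $\bar x$. Then there are a neighborhood $\mathcal M$ of $\bar x$ and a constant $c$ with the following property. For $x^0\in\mathcal M$, Algorithm 1 is well defined, its iterates stay in $\mathcal N$, and they converge to a local minimizer $x^*\in X$ with (9).*

**Proof** Let $x$ be near $\bar x$, so that $\beta\delta(x)\le\Delta$. By (4), any step $d$ allowed by the algorithm minimizes $m_x$ over $\mathbb R^n$ and satisfies $\|d\|\le\eta\beta\delta(x)$. If $\hat x\in X$ is nearest to $x$, then (2) gives

$$m_x(d)\le m_x(\hat x-x)\le\bar f+c_0\delta(x)^2. \tag{10}$$

Using (2) again, together with (3), we get

$$\delta(x+d)\le c_1\delta(x)^2,\qquad c_1:=c_0(1+\eta^2\beta^2)/\gamma.$$

Choose $\rho\le1/(2c_1)$ so that $\bar x+\rho\mathbb B\subset\mathcal N$ and so that (3) and the preceding estimates hold on a neighborhood of this ball. If $\|x^0-\bar x\|\le\rho/(1+2\eta\beta)$, induction shows that the iterates stay in the ball and that $\delta(x^{k+1})\le\delta(x^k)/2$. They therefore converge to some $x^*\in X$, and

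$$\delta(x^k)\le\|x^k-x^*\|\le2\eta\beta\,\delta(x^k).$$

These inequalities, the recursion for $\delta$ and (3) give (9). By (3), $x^*$ is a local minimizer. □

**Theorem 4.2** *Let $h$ be finite and convex, let $F'$ be Lipschitz near $\bar x$, and let $\bar x$ be relatively regular with respect to $E$. Fix $\eta\ge1$ and $\Delta\in(0,+\infty]$. Then, from every $x^0$ in some neighborhood of $\bar x$, Algorithm 1 is well defined and converges to a local minimizer $x^*$ of $f$ with $F(x^*)\in E$ and $f(x^*)=f(\bar x)$. The estimates (9) hold with a constant independent of $x^0$ and of the choice of steps.*

**Proof** Apply Proposition 3.4 and Lemma 4.1. □

By Lemma 3.2(i), this contains [6, Theorem 4.2]. It also recovers the quadratic convergence of the iterates proved by Li and Wang [17]. Indeed, near a regular point the linearized inclusion has a short solution, so the algorithm takes the same steps for $h$ as for $\operatorname{dist}(\cdot\mid C)$. Lemma 3.2(iv) gives the following statement, which covers minimax problems and $\ell_1$ and $\ell_\infty$ exact penalty functions.

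**Corollary 4.3** *Let $h$ be polyhedral, and let $\bar x$ be a stationary point near which $F'$ is Lipschitz and (6) holds. Then $\bar x$ is a local minimizer. From every sufficiently close starting point, Algorithm 1 converges Q-quadratically to a local minimizer with value $f(\bar x)$.*

Example 2.1 shows that the rank condition cannot simply be deleted from Theorem 4.2. The same is true of (R3).

**Example 4.4** Let $\bar x=0$ and

$$h(y)=|y_1|+|y_2|+\sqrt{y_2^2+y_3^2}-y_3,\qquad F(x)=(x_1,x_1^2,x_2).$$

The ray $C=\{(0,0,t)\mid t\ge0\}$ is a set of weak sharp minima for $h$, and (R1) and (R2) hold with $E=C$. The linearization at $x$ ranges over the plane $y_2=2x_1y_1-x_1^2$.

Since $h$ is strictly decreasing in $y_3$ when $y_2\ne0$, a minimizer on this plane must have $y_2=0$. For $x_1\ne0$ its value would be at least $|x_1|/2$. But $h(0,-x_1^2,0)=2x_1^2$. So $m_x$ has no minimizer when $0<|x_1|<1/4$. At such points every step has length $\Delta$ if $\Delta$ is finite, and there is no step if $\Delta=+\infty$.

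For sufficiently overdetermined equations, the rank condition can be replaced by an error bound and a second-order condition.

**Theorem 4.5** *Suppose that $h(y)\ge h(0)+\alpha\|y\|$ for all $y$ and some $\alpha>0$. Let $F$ be $C^2$ near $\bar x\in X:=F^{-1}(0)$, and suppose that $\delta(x)\le\kappa\|F(x)\|$ near $\bar x$. If*

$$F''(\bar x)[u,w]\notin\operatorname{im}A\quad\text{for all nonzero }u\in(\ker A)^\perp\text{ and nonzero }w\in\ker A, \tag{11}$$

*then the conclusion of Theorem 4.2 holds with $E=\{0\}$.*

**Proof** Property (3) is immediate, so it suffices to prove (4). We begin with an observation due to Behling and Iusem [4]. Let $\hat x\in X$ be near $\bar x$, and let $d\in\mathbb R^n$. The error bound gives points $x_t\in X$ with

$$\|x_t-\hat x-td\|\le\kappa t\|F'(\hat x)d\|+o(t)\quad\text{as }t\downarrow0.$$

Cluster points of $(x_t-\hat x)/t$ lie in $\ker F'(\hat x)$. Thus the nonzero singular values of $F'(\hat x)$ are at least $1/\kappa$, and the rank of $F'$ is constant along $X$ near $\bar x$. Taking $d\in\ker F'(\hat x)$ also shows that $x-\hat x\perp\ker F'(\hat x)$ whenever $\hat x$ is a point of $X$ nearest to $x$.

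We claim that $\|F'(x)w\|\ge c'\delta(x)\|w\|$ for some $c'>0$, all $w$ and all $x$ near $\bar x$. Otherwise there are $x^j\to\bar x$ with $\delta_j:=\delta(x^j)>0$, and unit vectors $w^j$ with $F'(x^j)w^j=o(\delta_j)$. Let $\hat x^j\in X$ be nearest to $x^j$. Along a subsequence, $w^j\to w\in\ker A$ and $(x^j-\hat x^j)/\delta_j\to u\in(\ker A)^\perp$. The projectors $P_j$ onto $(\operatorname{im}F'(\hat x^j))^\perp$ converge to the projector $P$ onto $(\operatorname{im}A)^\perp$. Hence

$$0=\lim_j\delta_j^{-1}P_j\big(F'(x^j)-F'(\hat x^j)\big)w^j=PF''(\bar x)[u,w],$$

which contradicts (11).

Now let $\delta:=\delta(x)>0$, let $\hat x\in X$ be nearest to $x$, and put $\hat d:=\hat x-x$. Since $h$ is coercive, $m_x$ has a minimizer $d$. We have $F(x)+F'(x)\hat d=O(\delta^2)$, and so

$$\alpha\|F(x)+F'(x)d\|\le m_x(\hat d)-h(0)=O(\delta^2).$$

Thus $F'(x)(d-\hat d)=O(\delta^2)$, and the claim gives $d=O(\delta)$. If $\delta=0$, take $d=0$. □

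Let $r:=\operatorname{rank}A$, with $0<r<n$. Condition (11) concerns a bilinear map $B\colon\mathbb R^r\times\mathbb R^{n-r}\to\mathbb R^{m-r}$. Pairs of unit vectors $(u,w)$ form a compact set of dimension $n-2$, and the equation $B(u,w)=0$ imposes $m-r$ independent linear conditions on $B$. So if $m\ge n+r-1$, condition (11) holds for all $B$ outside a closed set of measure zero.

## 5 Stable Quadratic Convergence

We now consider the translated problems of minimizing $f_p(x):=h(F(x)+p)$. Their step sets are denoted by $D^p_\Delta(x)$. Estimate (2) holds for them uniformly in small $p$. Define

$$s(x,y):=\operatorname{dist}\big(0\mid F'(x)^T\partial h(y)\big).$$

This is the slope of $f_p$ at $x$ when $p=y-F(x)$.

The link between slopes and error bounds is well known [3], and our proof that (ii) implies (i) below follows the argument of [7] for sharp weakly convex functions. Condition (iv) is an analogue of the constant positive linear dependence condition of Qi and Wei [19]. For approximation in a polyhedral norm, necessary and sufficient conditions for second-order convergence were given by Jittorntrum and Osborne [14]. The result here concerns all small translates at once and allows any finite convex $h$.

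**Theorem 5.1** *Let $h$ be finite and convex, and let $\bar x$ be a stationary point near which $F'$ is Lipschitz. Fix $\eta$ and $\Delta$. The following are equivalent.*

*(i) There is a $\gamma>0$ such that $s(x,y)\notin(0,\gamma)$ for all $(x,y)$ near $(\bar x,\bar y)$.*

*(ii) There are $c,\rho>0$ such that, for each $p\in\rho\mathbb B$, the function $f_p$ has a constant value $\mu_p$ on a closed set $X_p$ satisfying*

$$\operatorname{dist}(\bar x\mid X_p)\le c\|p\|,\qquad\operatorname{dist}(x\mid X_p)\le c\,[f_p(x)-\mu_p]\quad\text{for }x\in\bar x+\rho\mathbb B.$$

*(iii) There are $c,\rho>0$ such that, for $p\in\rho\mathbb B$ and $x^0\in\bar x+\rho\mathbb B$, Algorithm 1 for $f_p$ is well defined and each of its sequences converges to a local minimizer $x^*$ of $f_p$. Moreover, (9) holds for $f_p$, and $\|x^*-\bar x\|\le c(\|x^0-\bar x\|+\|p\|)$.*

*If $h$ is polyhedral, they are also equivalent to each of the following.*

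*(iv) Every face $G$ of $\partial h(\bar y)$ with $0\in A^TG$ satisfies $0\in F'(x)^TG$ for all $x$ near $\bar x$.*

*(v) For every sufficiently small $p$ such that $\bar x$ is stationary for $f_p$, we have $\operatorname{dist}(0\mid D^p_\Delta(x))\to0$ as $x\to\bar x$.*

**Proof** *(i) implies (ii) and (iii).* Let (i) hold for $x\in U:=\bar x+\rho_0\mathbb B$ and $y\in\bar y+\rho_0\mathbb B$, with $\rho_0$ small. For each such $y$, the function $s(\cdot,y)$ is continuous on the connected set $U$. It therefore vanishes either everywhere on $U$ or nowhere. Thus the set

$$Y:=\{y\in\bar y+\rho_0\mathbb B\mid s(x,y)=0\}$$

does not depend on $x\in U$. It contains $\bar y$, and it is closed because $\partial h$ is locally bounded and has a closed graph. Put $e_p(x):=\operatorname{dist}(F(x)+p\mid Y)$.

We first bound the step. Let $(x,p)$ be near $(\bar x,0)$, and write

$$y:=F(x)+p,\qquad m(d):=h(y+F'(x)d),\qquad\Gamma:=m(0)-\inf m.$$

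Take $y'\in Y$ nearest to $y$, and $v\in\partial h(y')$ with $F'(x)^Tv=0$. For every $d$ we have $m(d)\ge h(y')+\langle v,y-y'\rangle$, so $\Gamma\le2Me_p(x)$.

The coercive function $m+\frac\gamma2\|\cdot\|$ has a minimizer $d$. It satisfies $\|d\|\le2\Gamma/\gamma$, and its optimality condition gives $s(x,y+F'(x)d)\le\gamma/2$. By (i) this slope is zero, so $d$ minimizes $m$.

Consequently, as long as $(x^k,p)$ is near $(\bar x,0)$, the step $d^k$ is an unconstrained minimizer of its model. Hence $F(x^k)+p+F'(x^k)d^k\in Y$. Writing $\Gamma_k$ for the value of $\Gamma$ at $x^k$, we obtain

$$\|d^k\|\le\frac{2\eta}{\gamma}\Gamma_k\le\frac{4\eta M}{\gamma}e_p(x^k),\qquad e_p(x^{k+1})\le\frac L2\|d^k\|^2. \tag{12}$$

Note that $e_p(x^0)=O(\|x^0-\bar x\|+\|p\|)$. Suppose $\|x^0-\bar x\|,\|p\|\le\rho_1$, with $\rho_1$ small. Induction based on (12) shows that the iterates stay near $\bar x$ and that

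$$\|d^{k+1}\|\le\frac{2\eta ML}{\gamma}\|d^k\|^2\le\frac14\|d^k\|.$$

They converge to a point $x^*$ with $e_p(x^*)=0$, and $\frac23\|d^k\|\le\|x^k-x^*\|\le\frac43\|d^k\|$. This gives the first estimate in (9), as well as

$$\|x^0-x^*\|=O(e_p(x^0)). \tag{13}$$

By (2) and (12), for small $\rho_1$,

$$f_p(x^k)-f_p(x^{k+1})\ge\Gamma_k-c_0\|d^k\|^2\ge\frac{\gamma}{4\eta}\|d^k\|.$$

Summation gives the second estimate in (9).

Next we show that $f_p$ is constant on the zeros of $e_p$ near $\bar x$. Let $a,b\in\bar x+\rho_1\mathbb B$ be two such zeros, and put $t:=\|a-b\|$. Both are stationary for $f_p$, so (2) gives

$$f_p(x)\ge f_p(a)-c_0\|x-a\|^2\quad(x\in U),\qquad|f_p(a)-f_p(b)|\le c_0t^2. \tag{14}$$

Let $z:=(a+b)/2$. The convexity of the model at $z$, with (2) and (14), gives $f_p(z)\le f_p(a)+O(t^2)$. Let $q$ be the limit of a run started at $z$. Since $e_p$ is Lipschitz, (13) gives $\|q-z\|=O(t)$. Hence $f_p(q)\ge f_p(a)-O(t^2)$ by (14). The second estimate in (9) now improves the bound to $\|q-z\|=O(t^2)$. All these constants are independent of $p$. So there is a $t_0>0$ such that, for $t\le t_0$, the zero $q$ of $e_p$ lies within $0.6\,t$ of both $a$ and $b$.

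Let $\rho_2:=\min\{\rho_1/4,t_0/2\}$ and

$$X_p:=\{x\in\bar x+\rho_2\mathbb B\mid e_p(x)=0\}.$$

Given $a,b\in X_p$, repeat this subdivision $j$ times. Every point produced lies within $1.5\,t$ of $\{a,b\}$, hence in $\bar x+\rho_1\mathbb B$. We obtain a chain of zeros of $e_p$ from $a$ to $b$, with $2^j$ links of length at most $0.6^jt$. By (14),

$$|f_p(a)-f_p(b)|\le c_0(0.72)^jt^2\to0.$$

Thus $f_p$ is constant on $X_p$.

By (13), there is a $\rho_3>0$ such that every run with $\|x^0-\bar x\|,\|p\|\le\rho_3$ has its limit in $X_p$. Estimates (9) and (13) then give (ii) with $\rho=\rho_3$. For a still smaller radius, the limits lie in the interior of $\bar x+\rho_3\mathbb B$ and are local minimizers by (ii). This proves (iii).

*Each of (ii) and (iii) implies (i).* Let $(x,y)$ be near $(\bar x,\bar y)$ with $s(x,y)>0$, and put $p:=y-F(x)$. Then $x$ is not a local minimizer of $f_p$. Under (ii), let $x^*$ be a point of $X_p$ nearest to $x$. Under (iii), let it be the limit of a run from $x$. In both cases $t:=\|x^*-x\|$ satisfies

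$$0<t\le c\,[f_p(x)-f_p(x^*)],\qquad t=O(\|x-\bar x\|+\|p\|).$$

The subgradient inequality and (2) give $f_p(x^*)\ge f_p(x)-s(x,y)t-c_0t^2$. Therefore $s(x,y)\ge1/c-c_0t\ge1/(2c)$ for $(x,y)$ close enough to $(\bar x,\bar y)$.

*The polyhedral case.* For small $p$, the set $\partial h(\bar y+p)$ is the face of the polytope $\partial h(\bar y)$ exposed by $p$. Every nonempty face arises from arbitrarily small $p$.

Suppose (iv) holds, and let $G$ be a nonempty face. If $0\notin A^TG$, then $\operatorname{dist}(0\mid F'(x)^TG)$ is bounded away from zero near $\bar x$. Otherwise it vanishes near $\bar x$. Since there are finitely many faces, (i) follows.

Suppose (i) holds, $p$ is small, and $\bar x$ is stationary for $f_p$. Then $e_p(\bar x)=0$, and (12) gives (v).

Finally, suppose (v) holds, and let $G$ be a face with $0\in A^TG$. Choose a small $p$ with $G=\partial h(\bar y+p)$, so that $\bar x$ is stationary for $f_p$. There are steps $d(x)\in D^p_\Delta(x)$ tending to zero as $x\to\bar x$. For $x$ near $\bar x$ they are unconstrained minimizers. The subdifferentials of $h$ near $\bar y+p$ are contained in $G$, so

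$$0\in F'(x)^T\partial h\big(F(x)+p+F'(x)d(x)\big)\subset F'(x)^TG.$$

This is (iv). □

The hypotheses of [6] imply (i). Indeed, $s(x,y)=0$ for $y\in C$, while weak sharpness gives $\|v\|\ge\alpha$ for $v\in\partial h(y)$ and $y\notin C$. If (i) failed, a limit of such subgradients would be a nonzero element of $\partial h(\bar y)\cap\ker A^T$. This contradicts (1), since $\partial h(\bar y)\subset N_C(\bar y)$. On the other hand, the nonregular problem in Remark 3 satisfies (iv). Theorem 5.1 is therefore a second strict extension of [6, Theorem 4.2].

## 6 A Globalization Strategy

The backtracking method of [6] inherits these results.

**Algorithm 2** [6]**:** Fix $\eta$, $\Delta$ and $x^0$ as before, and let $\sigma,\tau\in(0,1)$. For $k=0,1,\dots$:

(1) Select $d^k$ as in Algorithm 1.

(2) Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ such that
$$f(x^k+td^k)\le f(x^k)+\sigma t\,[m_{x^k}(d^k)-f(x^k)].$$

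(3) Put $x^{k+1}:=x^k+t_kd^k$.

**Theorem 6.1** *Let $\bar x$ be a cluster point of a sequence generated by Algorithm 2. Suppose that $\bar x$ satisfies the hypotheses of Theorem 4.2, those of Theorem 4.5, or those of Theorem 5.1 together with its condition (i). Then $x^k\to\bar x$ and $f(x^k)\to f(\bar x)$, both Q-quadratically.*

**Proof** In each case (3) and (4) hold. In the third case, take for $X$ the set $X_0$ constructed in the proof of Theorem 5.1, and use (12) with $e_0(x)=O(\delta(x))$.

Let $x$ be near $\bar x$, and let $d$ be a direction allowed in Step (1). By (3) and (10),

$$f(x)-m_x(d)\ge\gamma\delta(x)-c_0\delta(x)^2\ge\tfrac\gamma2\delta(x).$$

By (2), on a sufficiently small neighborhood $\mathcal N$ of $\bar x$,

$$f(x+d)-m_x(d)\le c_0\eta^2\beta^2\delta(x)^2\le(1-\sigma)[f(x)-m_x(d)].$$

So the unit step is accepted throughout $\mathcal N$.

Some iterate lies in the corresponding neighborhood $\mathcal M$ of Lemma 4.1. From then on the sequence is a run of Algorithm 1, and it converges with (9). Its limit must be the cluster point $\bar x$. □

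## A Appendix

**Proof of Lemma 3.3** Let $r$ be the rank. By the rank theorem, $\Phi=b\circ\pi\circ a$ near $\bar x$, where $a$ and $b$ are local $C^1$ diffeomorphisms with $a(\bar x)=0$ and $b(0)=0$, and

$$\pi(u_1,\dots,u_n)=(u_1,\dots,u_r,0,\dots,0).$$

In particular, $\|\pi a(x)\|=O(\|\Phi(x)\|)$.

The point $x':=a^{-1}(0,\dots,0,a_{r+1}(x),\dots,a_n(x))$ is a zero of $\Phi$, and $\|x-x'\|=O(\|\pi a(x)\|)$. This proves the distance estimate.

Next, $\Phi(x)=b'(0)\pi a(x)+o(\|\pi a(x)\|)$, and the first term lies in $\operatorname{im}\Phi'(\bar x)$. Hence $\Phi(x)\in K_\theta$ for $x$ near $\bar x$.

Finally, the pseudoinverse is continuous on matrices of fixed rank. The orthogonal projectors $\Phi'(x)\Phi'(x)^\dagger$ onto $\operatorname{im}\Phi'(x)$ therefore converge to the projector onto $\operatorname{im}\Phi'(\bar x)$. This gives $\operatorname{im}\Phi'(x)\subset K_\theta$ for $x$ near $\bar x$. □
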